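# On Blow-Up of Random Sequential Message Passing for Matrices of Large Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing for compressed sensing becomes unstable when the matrix entries have mean $\gamma/N$ with $\gamma$ above a constant. Random sequential updates are a known remedy. We prove that this remedy breaks down when $\gamma=c\sqrt N$ with $c$ a large constant. We consider a Gauss–Bernoulli signal, a Gaussian matrix, an undersampling rate between the signal density and one, and vanishing noise. The algorithm is relaxed belief propagation with independently drawn indices and any fixed damping. For large $N$, with probability close to one, the mean squared error stays above a positive constant for a number of updates of order $\gamma^2$. During most of this period it is of order $c^4$, up to powers of $\log c$. The cause is a collapse and rebound of the variances, while the bias that destabilizes the parallel iteration remains negligible.

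## I. Introduction

Compressed sensing asks for a sparse vector $s\in\mathbb R^N$ given measurements $y=Fs+\xi$, where $\xi$ is Gaussian noise of variance $\Delta$. For Gaussian matrices of zero mean, approximate message passing (AMP) [1] is described rigorously by its state evolution [2]. Caltagirone, Krzakala and Zdeborová [3] studied the matrices
$$F_{\mu i}=\frac{\gamma}{N}+\frac1{\sqrt N}\,\mathcal N(0,1).$$
Let $a_i$ and $v_i$ be the estimated mean and variance of $s_i$, and put
$$E=\frac1N\sum_i(s_i-a_i)^2,\qquad V=\frac1N\sum_i v_i,\qquad D=\frac1N\sum_i(s_i-a_i).$$
Bayes optimal inference corresponds to the Nishimori line $E=V$, $D=0$. According to [3], parallel updates make this line unstable in the direction $D$ once $\gamma$ exceeds a constant, while the direction $V-E$ is insensitive to $\gamma$. In the simulations of [3], relaxed belief propagation (r-BP) [4], [5] with random sequential updates showed no such problem.

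How large a mean can sequential updates tolerate? The evidence we know of is numerical. Swept AMP, a close relative of sequential r-BP, converged for $\gamma\approx140$ at $N=10^4$ [6], but it succeeded only for the smaller means tested in [7]. On the theoretical side, sufficient damping makes AMP converge for every matrix when the prior is Gaussian [8]. Random sequential message passing has been solved by statistical physics methods for rotation invariant ensembles [9], [10], which exclude a mean. The closest linear problem is coordinate descent on the identity plus a multiple of the all-ones matrix [11]. There a large multiple slows the iteration down, but the objective always decreases.

We show that with a sparse prior the error itself blows up. Take $\gamma=c\sqrt N$, so that $c$ is the ratio of the mean of an entry to its standard deviation, and let $\kappa=1+c^2$. For vanishing noise and large fixed $c$, random sequential r-BP reaches an error of about $\kappa^2$ and keeps it for a number of sweeps of order $\kappa$. The failure belongs to the algorithm, since subtracting the column means gives a problem that does not depend on $c$.

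The mechanism is the following. The algorithm normalizes its steps by $\sum_\mu F_{\mu i}^2$, which includes the mean. The estimates therefore move $\kappa$ times too slowly, while the variances shrink at their usual pace. So $V$ falls to about $\kappa^{-2}$ with $E$ still of order one, and the Onsager term stores the residual divided by this small variance. At that point most coordinates look non-zero. They outnumber the measurements, so $V$ grows back and amplifies the stored residual.

## II. The sequential r-BP algorithm

Fix $0<\rho<\alpha<1$ and a damping factor $\beta\in(0,1]$. Let $M=\lfloor\alpha N\rfloor$, let the $s_i$ be iid with law $(1-\rho)\delta(s)+\rho\,\mathcal N(0,1)$, and let $F_{\mu i}=c/\sqrt N+G_{\mu i}$ with $G_{\mu i}$ iid $\mathcal N(0,1/N)$. We assume $\Delta=\Delta_N\to0$, which includes $\Delta=0$. We write
$$\kappa=1+c^2,\qquad\theta=c^2/\kappa,\qquad L=\log\kappa .$$

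Let $f_1(S,R)$ and $f_2(S,R)$ be the posterior mean and variance of a signal entry observed as $R$ in Gaussian noise of variance $S$. Initially $a_i=a_{i\to\mu}=0$ and $v_i=v_{i\to\mu}=\rho$. At step $n$ an index $i=i_n$ is drawn uniformly, independently of everything else, and one computes
$$A_{\mu\to i}=\frac{F_{\mu i}^2}{\Delta+\sum_{j\ne i}F_{\mu j}^2v_{j\to\mu}},\qquad 
B_{\mu\to i}=\frac{F_{\mu i}\big(y_\mu-\sum_{j\ne i}F_{\mu j}a_{j\to\mu}\big)}{\Delta+\sum_{j\ne i}F_{\mu j}^2v_{j\to\mu}} .$$
With $A=\sum_\mu A_{\mu\to i}$ and $B=\sum_\mu B_{\mu\to i}$, the proposed marginals are $\hat a_i=f_1(1/A,B/A)$ and $\hat v_i=f_2(1/A,B/A)$. The proposed messages $\hat a_{i\to\mu},\hat v_{i\to\mu}$ omit the term $\mu$ from both sums. Each marginal and message of node $i$ is replaced by $(1-\beta)$ times its old value plus $\beta$ times its proposal. For $\beta=1$ these are the equations of [3]. Time is $t=\beta n/N$.

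**Theorem 1.** *There are $b>0$ and $C$, depending only on $\alpha,\rho,\beta$, with the following property. For every $\varepsilon>0$ there are $\delta\in(0,1)$ and $c_0$ such that, for every fixed $c\ge c_0$ and all large $N$, with probability at least $1-\varepsilon$:*

*(a) $E(t)\ge b$ for all $t\le\delta\kappa$.*

*(b) At some time $t\le CL$ we have $V(t)\le L^{10}/\kappa^2$ and $E(t)\ge\rho/2$.*

*(c) $E(t)\ge\kappa^2/L^{23}$ for all $L^{13}\le t\le\delta\kappa$. The average of $E$ over $[0,\delta\kappa]$ is at most $\kappa^2L^7$.*

*(d) $|D(t)|\le N^{-1/3}$ for all $t\le\delta\kappa$.*

By (a), more than $\delta\gamma^2$ updates are needed to bring the error below $b$. Since the sequence $\Delta_N\to0$ is arbitrary, a diagonal argument gives the same conclusions, with $2\varepsilon$ for $\varepsilon$, for every fixed $\Delta$ below a positive bound depending on $c$ and the other parameters.

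The Nishimori line is in fact left at once for every $c>0$, and by a random amount.

**Proposition 2.** *Fix $c>0$ and $k\ge1$, and let $q=1-\beta\theta\alpha/(\alpha+\rho)$. After $k$ steps, as $N\to\infty$, we have $V\to\rho$ and, in law,*
$$E\to\rho+\rho\,\frac{1-q}{1+q}\,(1-q^{2k})\,Z^2,\qquad Z\sim\mathcal N(0,1).$$

We first record some properties of the denoiser. Put $u=1/(1+S)$ and $\varsigma=uS$. Then
$$f_1=puR,\qquad f_2=p\varsigma+p(1-p)(uR)^2,\qquad \frac p{1-p}=\frac{\rho\sqrt\varsigma}{1-\rho}\,e^{(uR)^2/(2\varsigma)} .$$
Let $\tau=C_0\sqrt{\varsigma\log(e/\varsigma)}$ with $C_0$ large. The formula for $p$ gives $(1-p)|uR|^k\le(\tau/2)^k$ for $k=1,2$. It also shows that $p>(\rho+\alpha)/2$ forces $|uR|\ge\sqrt\varsigma/C$. Hence
$$|f_1-uR|\le\tau,\qquad f_2\le\tau^2\le C_0^2,\qquad f_2\le\tfrac{\rho+\alpha}2\,S+C\tau|f_1| .\tag{1}$$
For $S$ in a compact subset of $(0,\infty)$, all derivatives of $f_1-uR$ and of $f_2$ are bounded, and $\partial_Rf_1=f_2/S$.

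## III. Reduced dynamics with large mean matrices

Proposition 2 rules out a deterministic state evolution for $E$. We reduce r-BP instead to a random dynamics for the marginals and one scalar field. In this section $c>0$ is arbitrary, constants may depend on $\alpha,\rho,\beta,c$, and $\tilde O$ hides powers of $\log N$. We consider the steps $n<n_T=\lceil\kappa N/\beta\rceil$. Quantities are evaluated before step $n$, and a prime denotes the value after it.

Define
$$\Gamma_\mu=\Delta+\sum_jF_{\mu j}^2v_{j\to\mu},\qquad \Gamma=\Delta+\kappa V,\qquad S=\frac{\Gamma}{\alpha\kappa},$$
$$z_\mu=y_\mu-\sum_jF_{\mu j}a_{j\to\mu},\qquad g_\mu=\frac{z_\mu}{\Gamma_\mu},\qquad w=\frac{cS}{\sqrt N}\sum_\mu g_\mu .$$
Let $F_j$ be column $j$ and $\circ$ the entrywise product. Put $d_{j\mu}=a_j-a_{j\to\mu}$. Then $z=y-Fa+\Omega$, where $\Omega=\sum_jF_j\circ d_j$ is the Onsager term. Let $\Pi$ project $\mathbb R^M$ onto $\mathbf 1^\perp$, and put $\bar G=\Pi G$ and $J=\bar G^T\bar G$. Finally let
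$$\zeta=1+|a_i|+|(\bar G^Tg)_i|+|w| .$$

With probability tending to one, we have $\|s\|^2\le N$, $\|\xi\|^2\le\Delta N$, and, for all $\mu$ and $i$,
$$\|G\|\le3,\qquad \big\|F\circ F-\tfrac\kappa N\mathbf 1\mathbf 1^T\big\|\le\frac C{\sqrt N},\qquad |F_{\mu i}|\le\frac{\log N}{\sqrt N},$$
$$\sum_jF_{\mu j}^6\le\frac C{N^2},\qquad\sum_\nu G_{\nu i}=\tilde O(1),\qquad\|F_i\|^2=\alpha\kappa+\tilde O(N^{-1/2}).$$
The second operator bound holds because a matrix of iid centered entries with finite fourth moment has norm $O(\sqrt N)$ [12]. The others are standard concentration bounds.

By (1), $\Gamma$ and the $\Gamma_\mu$ are bounded above. A positive fraction of the indices is never drawn before $n_T$, independently of $F$. So with probability tending to one, $\Gamma$ and all the $\Gamma_\mu$ stay above a positive constant. Let $n_0\le n_T$ be the first step at which one of these bounds fails, or $\|a\|$ or $\|g\|$ exceeds $\sqrt N\log N$.

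The next lemma is the usual expansion leading from r-BP to AMP [5], with its errors kept.

**Lemma 3.** *Let $n<n_0$ and $R^0=a_i+S(\bar G^Tg)_i+w$. For every possible $i$,*
$$\hat a_i=f_1(S,R^0)+\tilde O(\zeta/\sqrt N),\qquad \hat v_i=f_2(S,R^0)+\tilde O(\zeta/\sqrt N),\tag2$$
$$w'=w-\theta(a_i'-a_i)+\tilde O(\zeta/\sqrt N),\tag3$$
$$\hat a_i-\hat a_{i\to\mu}=\hat v_iF_{\mu i}g_\mu+O(F_{\mu i}^2g_\mu^2)+\tilde O(\zeta/N),\tag4$$
$$|\hat a_i-\hat a_{i\to\mu}|+|\hat v_i-\hat v_{i\to\mu}|\le C|F_{\mu i}g_\mu|+\tilde O(\zeta/N).\tag5$$

*Proof.* We also prove by induction that $d_j$ and $(v_{j\to\mu}-v_j)_\mu$ have norm $\tilde O(1)$ for all $j$. The identity
$$\Gamma_\mu-\Gamma=\sum_j\big(F_{\mu j}^2-\tfrac\kappa N\big)v_j+\sum_jF_{\mu j}^2(v_{j\to\mu}-v_j)\tag6$$
then gives $\|(\Gamma_\mu-\Gamma)_\mu\|=\tilde O(1)$. We have
$$A_{\mu\to i}=\frac{F_{\mu i}^2}{\Gamma_\mu}\big(1+\tilde O(\tfrac1N)\big),\qquad B_{\mu\to i}=F_{\mu i}g_\mu\big(1+\tilde O(\tfrac1N)\big)+A_{\mu\to i}(a_i-d_{i\mu}).$$
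Moreover $F_i^Tg=w/S+(\bar G^Tg)_i+\tilde O(|w|/\sqrt N)$. Summing over $\mu$ gives $A=1/S+\tilde O(N^{-1/2})$ and $B/A=R^0+\tilde O(\zeta/\sqrt N)$, hence (2).

Omitting the term $\mu$ changes $1/A$ by $\tilde O(1/N)$ and $B/A$ by $-F_{\mu i}g_\mu/A+\tilde O(\zeta/N)$. Taylor's formula gives (4) and (5). Since $\zeta=\tilde O(\sqrt N)$, (5) closes the induction. The old $\|d_i\|$ enters the new norms only with a factor $\tilde O(N^{-1/2})$, so the logarithms do not accumulate.

Finally, $g'_\mu-g_\mu=-F_{\mu i}(a_i'-a_i)/\Gamma_\mu$ up to a vector of norm $\tilde O(N^{-1/2})$, and $S'-S=O(1/N)$. Also $N^{-1/2}\sum_\mu F_{\mu i}/\Gamma_\mu=c\alpha/\Gamma+\tilde O(N^{-1/2})$. Since $c^2\alpha S/\Gamma=\theta$, this gives (3). ∎

**Lemma 4.** *We have $\mathbb P(n_0<n_T)\to0$. There is a stopping time $n_\dagger\le n_0$ with $\mathbb P(n_\dagger<n_T)\le1/\kappa+o(1)$ such that, for $n<n_\dagger$,*
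$$\|a\|^2+\|g\|^2+\|\Omega\|^2+\sum_{k\le n}\zeta_k^2\le CN,\qquad\|(\Gamma_\mu-\Gamma)_\mu\|\le C,\qquad\sum_ja_j=\tilde O(\sqrt N).$$

*Proof.* For $n\le n_0$ let
$$\Xi_n=N+w_0^2+\sum_{k<n}\big[a_i^2+(\bar G^Tg)_i^2+N\|F_i\circ F_i\circ g\|^2\big]_{\text{step }k}.$$
By (1)–(3),
$$|w'|\le(1-1/C)|w|+C\big(1+|a_i|+|(\bar G^Tg)_i|\big).$$
Hence $w_n^2+\sum_{k<n}\zeta_k^2\le C\Xi_n$. Every non-zero $a_j$ was produced at some step, so $\|a\|^2\le C\Xi_n$. Summing (5) over past steps and using Cauchy–Schwarz gives $\|\Omega\|^2\le C\Xi_n$.

The vector $z$ equals $z^1=G(s-a)+\xi+\Omega$ plus a multiple of $\mathbf 1$. By the definition of $w$, that multiple has norm at most $C(|w|+\|z^1\|)$. So $\|g\|^2\le C\Xi_n$ as well.

Averaging over $i$, the increment of $\Xi$ has conditional mean at most $C(\|a\|^2+\|g\|^2)/N\le C\Xi_n/N$. Since $|w_0|\le C\|y\|$, we get $\mathbb E[\Xi_{n_0};n_0>0]\le CN$. This proves the first claim.

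By (5), step $k$ contributes to the last sum in (6) a vector of conditional expected norm at most $C\|g\|N^{-3/2}+\tilde O(\mathbb E_i\zeta\,N^{-3/2})$. So the maximum over time of the norm in (6) has bounded expectation. Stop when this norm or $\Xi_n/N$ exceeds a large constant. The bound on $\sum_ja_j$ follows by summing (3). ∎

*Proof of Proposition 2.* Initially $z=y$ and (6) has bounded norm. Hence
$$w_0=\theta\sum_js_j+O_{\mathbb P}(1).\tag7$$
With probability tending to one the first $k$ indices are distinct. By (1)–(3), step $n$ produces $a_i'=\beta uq^nw_0+o_{\mathbb P}(\sqrt N)$ with $u=\alpha/(\alpha+\rho)$. Sum the squares and apply the central limit theorem to (7). ∎

We now eliminate the messages. Let $\bar v$ be the average of $\hat v_i$ over the $N$ possible choices of $i$. Define
$$x_n=\frac{s-a(n)}{\Gamma(n)}+\sum_{k<n}\omega_k\,\big(s-a(k)\big),\qquad\omega=\frac{\beta\kappa\bar v}{N\Gamma^2},$$
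$$h=SJx,\qquad R=a_i+h_i+w .$$
Call a sequence $e_n$ *negligible* if $\mathbb E\sum_{n<n_\dagger}e_n^2=o(N)$.

**Proposition 5.** *Up to negligible sequences, $\hat a_i=f_1(S,R)$, $\hat v_i=f_2(S,R)$ and $w'=w-\theta(a_i'-a_i)$.*

*Proof.* All quantities at step $n$ carry the indicator of $n<n_\dagger$. The main task is to show that $z$ does not concentrate on a few rows.

*Step 1: the Onsager term.* Average (4) over $i$ and use the bounds on $F$. With errors in Euclidean norm,
$$\mathbb E_i[\Omega'-\Omega]=\frac\beta N\Big(\kappa\bar v\,g-\Omega+O(\|z\|_\infty)+\tilde O(\mathbb E_i\zeta)\Big),\qquad \mathbb E_i[\Gamma'-\Gamma]=\frac\beta N(\kappa\bar v-\Gamma+\Delta).$$
The increments of $\Omega$ and $\Gamma$ are $\tilde O(N^{-1/2})$ and $O(1/N)$. So the martingale part of $\Omega/\Gamma$ has mean square $\tilde O(1)$. With errors of the same form, its drift is
$$\frac\beta N\Big[\frac{\kappa\bar v}\Gamma\Big(g-\frac\Omega\Gamma\Big)-\frac{\Delta\Omega}{\Gamma^2}\Big].$$
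Lemma 4 gives $\|g-z/\Gamma\|\le C\|z\|_\infty$, and $\Pi(z-\Omega)=\bar G(s-a)+\Pi\xi$. Therefore $\chi_n=\|\Pi z/\Gamma-\bar Gx\|$ satisfies
$$\mathbb E\chi_n^2\le\frac CN\sum_{k<n}\mathbb E\|z(k)\|_\infty^2+o(N),\qquad\|\Pi g-\bar Gx\|\le\chi_n+C\|z\|_\infty.\tag8$$

*Step 2: a coarse copy of the dynamics.* Fix a small $\ell>0$. The constants $C$ do not depend on $\ell$. Cut the steps into blocks of length $\lceil\ell N\rceil$. We define a process $\tilde a$, started at $0$, and write $\tilde a^{[l]}$ for its value at the start of block $l$. During block $l$ set
$$\tilde x=\frac{s-\tilde a^{[l]}}{\tilde\Gamma_l}+\sum_{l'<l}\tilde\omega_{l'}\big(s-\tilde a^{[l']}\big),\qquad\tilde S=\frac{\tilde\Gamma_l}{\alpha\kappa}.$$
Here $\tilde\Gamma_l$ is $\Gamma$ at the start of the block and $\tilde\omega_l$ is the sum of $\omega$ over the block, both rounded to multiples of $1/N$.

The *label* $\tilde w$ of a step is $w$ rounded to a multiple of $\ell$ if $|w|\le1/\ell$ and $n<n_\dagger$. Otherwise it is $\infty$. A step $n<n_\dagger$ is *exceptional* if its label is $\infty$ or its index was already drawn in the block. At an exceptional step, set $\tilde a_i$ to $a_i'$ rounded to a multiple of $\ell$. At the other steps before $n_\dagger$, set
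$$\tilde a_i'=(1-\beta)\tilde a_i+\beta f_1\big(\tilde S,\ \tilde a_i+\tilde S(J\tilde x)_i+\tilde w\big).$$
Induction over blocks gives the deterministic bound $\|\tilde x\|\le C_\ell\sqrt N$.

We claim that for small $\ell$, with probability tending to one, every block satisfies
$$\|\bar G\tilde x\|_\infty\le\ell^{1/4}\|\bar G\tilde x\|.\tag9$$
For each block and label, record the ordered list of the indices drawn. This is the familiar device of reading random choices from separate stacks. Given $(F,s,\xi)$, the lists determine the schedule, because each label is known before its index is drawn. So each system of lists has conditional probability at most $N^{-n_T}$. There are at most $N^{C_\ell}N^{n_T}$ such systems.

Call *side data* the numbers $\tilde\Gamma_l,\tilde\omega_l$, the pairs (block, index) having an exceptional step, and the last value assigned to each such pair. At most $C\ell^2N$ steps have $|w|>1/\ell$. Each step repeats an index of its block with conditional probability at most $2\ell$. So with probability tending to one there are at most $C\ell N$ pairs, out of $CN/\ell$ possible ones. Their values are multiples of $\ell$ with absolute sum at most $CN$. This leaves at most $N^{C_\ell}e^{CN\ell\log(1/\ell)}$ choices of side data.

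For fixed lists and side data, $\tilde x$ is a function of $J$ and $s$ alone. Left multiplication by a rotation of $\mathbf 1^\perp$ preserves both $J$ and the law of $\bar G$. So the direction of $\bar G\tilde x$ is uniform in $\mathbf 1^\perp$, and (9) fails with probability at most $2Me^{-(M-1)\sqrt\ell/2}$. Sum over blocks, side data and lists, the lists with weight $N^{-n_T}$. Since $\ell\log(1/\ell)\ll\sqrt\ell$, the claim follows.

*Step 3: comparison.* For $n$ in block $l$ let $\Theta_n=\|a(n)-\tilde a^{[l]}\|^2$, and put
$$X_n=\frac1N\sum_{k<n}\mathbb E\big[\Theta+\|a-\tilde a\|^2+\|x-\tilde x\|^2+\chi^2+\|z\|_\infty^2\big]_{\text{step }k}.$$
After an exceptional step, $|a_i'-\tilde a_i'|\le\ell$. After any other step, (2) gives
$$|a_i'-\tilde a_i'|\le C\Big(|a_i-\tilde a_i|+\big|(\bar G^T(\Pi g-\bar G\tilde x))_i\big|+\ell\zeta\Big).$$
Square, average over $i$, and sum over steps. With (8) this yields $\mathbb E\|a-\tilde a\|^2\le CX_n+C\ell^2N$. The definitions give
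$$\|x-\tilde x\|^2\le C\Big(\Theta_n+\frac1N\sum_{k<n}\Theta_k+\ell^2N\Big),$$
$$\|z\|_\infty\le C\big(1+\chi+\|x-\tilde x\|+\|\bar G\tilde x\|_\infty\big).$$
The squared displacement of $a$ since the start of a block is at most $C$ times the sum of $\zeta^2$ over that block. Its sum over all steps is therefore at most $C\ell N^2$. This controls $\Theta$ in terms of $\|a-\tilde a\|^2$ at the starts of blocks.

Combining these bounds with (8) and (9),
$$X_n\le\frac CN\sum_{k<n}X_k+C\sqrt\ell\,N+o(N).$$
Gronwall's lemma gives $X_{n_T}\le C\sqrt\ell\,N+o(N)$. Since $\ell$ is arbitrary, (8) implies $N^{-1}\sum_n\mathbb E\|\Pi g-\bar Gx\|^2=o(N)$. Thus $R-R^0$ is negligible, and Lemma 3 completes the proof. ∎

## IV. Estimates for the reduced dynamics

From now on $C$ and $r$ denote large and small positive constants that depend only on $\alpha,\rho,\beta$, and $c$ is large. Terms $o(1)$ refer to $N\to\infty$ at fixed $c$. By (1), $S\le C$ and $u\ge u_0>0$. Also $\tau\le C\sqrt{SL}$ when $S\ge\kappa^{-3}$.

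We use finitely many sums $N^{-1}\sum_n$ of adapted terms whose squares have total expectation $O(N)$. By Doob's inequality, replacing the terms by their conditional means, taken one or a fixed number of steps earlier, costs $o(1)$ uniformly in time with probability tending to one. So does dropping a negligible sequence. We stop the process at $n_\dagger$, or earlier if one of these bounds fails. Differential relations stand for their integrated forms with errors $o(1)$.

Let $\lambda=1/\Gamma+\sum_{k<n}\omega_k$. The drift of $\Gamma$ computed above gives
$$\frac{dS}{dt}=\frac{\bar v}\alpha-S,\qquad\frac{d\lambda}{dt}=\frac1{\alpha\kappa S},\qquad\lambda\ge\frac1{\alpha\kappa S},\qquad x=\lambda(s-a^\circ),\tag{10}$$
where $a^\circ$ is a convex combination of the past and present estimates. The inequality is an equality at $t=0$. We track
$$\sigma=\sqrt S,\qquad m(t)=\max_{t'\le t}\frac{\|a(t')\|_1}N,\qquad Y^2=\frac{\|a\|^2+(1+u_0)w^2}N,\qquad\Lambda=\frac{\|x\|}{\sqrt N}.$$
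Note that $\|h\|\le9S\Lambda\sqrt N$ and $\Lambda\le\lambda(1+\max_{t'\le t}Y)$.

The first estimate says that the variance decreases as long as the estimates are small.

**Lemma 6.** *We have $m(t)\le C\int_0^tS\Lambda+o(1)$. If $S\ge\kappa^{-3}$ on $[t',t]$, then*
$$\sigma(t)\le\sigma(t')e^{-r(t-t')}+C\sqrt L\,(1+t)\,m(t)+o(1).$$

*Proof.* Let $\hat a=f_1(S,R)$ and $\hat w=w-\theta(\hat a-a_i)$. Then
$$\hat w/\theta=(1/\theta-1)w+(R-\hat a)-h_i .$$
Since $\hat a$ lies between $0$ and $R$,
$$|\hat a|+|\hat w|/\theta\le|a_i|+|w|/\theta+2|h_i| .$$
By convexity a damped step increases $\|a\|_1+|w|/\theta$ by at most $2\beta|h_i|$. As $w_0/N=o(1)$, the first claim follows.

By (1) and (10), $d\sigma/dt\le-r\sigma+C\sqrt L\,\mathbb E_i|\hat a|$. Summing $\beta|\hat a|\le(|a_i'|-|a_i|)+2|a_i|$ over steps gives $\int_0^t\mathbb E_i|\hat a|\le C(1+t)m(t)+o(1)$. ∎

**Lemma 7.** *Let $\varphi=S\Lambda+\tau$. Up to errors of total expectation $o(1)$,*
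$$\mathbb E_i[Y'^2-Y^2]\le\frac\beta N\big(-rSY^2+C\varphi Y+C\varphi^2\big).$$

*Proof.* By convexity it suffices to treat an undamped step. By (1),
$$\hat a=u(a_i+w)+e_i,\qquad\hat w=(1-\theta u)w+\theta(1-u)a_i-\theta e_i,\qquad|e_i|\le|h_i|+\tau .$$
Expand the change of $a_i^2+(1+u_0)w^2$. The coefficient of $-a_i^2$ is
$$1-u^2-(1+u_0)\theta^2(1-u)^2\ge u(1-u)=u^2S .$$
For large $c$, the coefficient of $-w^2$ is
$$(1+u_0)\theta u(2-\theta u)-u^2\ge u\big((1+u_0)\theta-1\big)\ge u_0^2/2 .$$
The term in $a_iw$ averages to $\tilde O(|w|/\sqrt N)$ by Lemma 4, and joins the errors. The remaining terms are at most $C|e_i|(|a_i|+|w|+|e_i|)$. Average them by Cauchy–Schwarz, and absorb $C\varphi|w|$ into $u_0^2w^2/4+C\varphi^2$. ∎

Next we show that the field $Jx$ is spread out. For $H\in\mathbb R^N$, let $Q(H,\psi)$ be the largest fraction of its entries lying in an interval of length $2\psi$. Fix $\eta=(1-\alpha)/16$.

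**Lemma 8.** *There is $\delta_0\in(0,1/4]$, independent of $c$, such that with probability tending to one the following holds for all $a^\circ$ with $\|a^\circ\|_1\le\delta_0N$.*

*(i) $\|s-a^\circ\|^2\ge\rho N/2$, even after deleting any $\delta_0N$ coordinates.*

*(ii) If $\lambda>0$ and $\|x-\lambda(s-a^\circ)\|\le\delta_0\lambda\|s-a^\circ\|$, then $Q(Jx,\delta_0\|x\|/\sqrt N)\le\eta$.*

We call such vectors $x$ *admissible*.

*Proof.* At most $\sqrt{\delta_0}N$ entries of $a^\circ$ exceed $\sqrt{\delta_0}$ in modulus. The others have squared norm at most $\delta_0^{3/2}N$. Part (i) follows from the law of large numbers for truncations of $s_i^2$.

Fix a unit vector $e$. Then $Je=U-\|\bar Ge\|(e\cdot Z)e$, where $U=\|\bar Ge\|^2e+\|\bar Ge\|Z$ and $Z\sim\mathcal N(0,I/N)$ is independent of $\bar Ge$. Except with exponentially small probability, $\|\bar Ge\|\ge\sqrt\alpha/2$. Given this norm, the entries of $U$ are independent with densities at most $C\sqrt N$. For a small constant $\epsilon_1$ we thus have
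$$\mathbb P\big(Q(U,2\epsilon_1/\sqrt N)>\eta/2\big)\le2^N(C\epsilon_1)^{\eta N/2-1}\le e^{-N}.$$
Let $\epsilon_2=\epsilon_1\sqrt\eta/100$. Except with exponentially small probability, $|e\cdot Z|\le\epsilon_2$. Then every $x$ within $3\epsilon_2$ of $e$ has $\|Jx-U\|\le30\epsilon_2$, and Chebyshev's inequality gives $Q(Jx,\epsilon_1/\sqrt N)\le\eta$.

Condition on $s$. Take $\epsilon_2$-nets of the unit spheres of all subspaces spanned by $s$ and $\lfloor\sqrt{\delta_0}N\rfloor$ coordinate vectors. The exponential growth rate of their total size tends to zero with $\delta_0$, so a union bound applies. For small $\delta_0$, the vector $x/(\lambda\|s-a^\circ\|)$ in (ii) lies within $3\epsilon_2$ of one of these nets. ∎

The last estimate shows that the common field $w$ cannot cancel a strong field $h$. Let $S_\infty=(1-\alpha)/(2\alpha)$.

**Lemma 9.** *There is an integer $k_0$, independent of $c$, with the following property. Suppose that at each step of a time interval $x$ is admissible, $S\ge\kappa^{-3}$, and one of two conditions holds:*

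*(i) $Y\le\delta_0\sqrt\eta\,\Lambda/2$ and $\sigma\Lambda\ge L^{3/4}$. Then put $\psi=rS\Lambda$.*

*(ii) $S^{k_0}\Lambda\ge L$. Then put $\psi=rS^{k_0}\Lambda$.*

*If both hold, take the larger $\psi$. On this interval, $dS/dt\ge rS$ whenever $S\le S_\infty$. If the last $\lfloor\delta_0N\rfloor$ steps before $t$ lie in the interval and have $\psi\ge\psi_0$, then $E(t)\ge\delta_0\psi_0^2/4$.*

*Proof.* Condition on the past at step $n$. Freeze $S$, $H=Jx$ and $U=a-H$ at their current values during the next $k_0$ steps. This creates only negligible errors. Indeed $S$ moves by $O(1/N)$, an index repeats with probability $O(1/N)$, and $H$ moves by $O(\zeta)$ in norm per step and is read at a fresh uniform index.

Let $q=1-\theta\beta u$, so that $q\ge uS$. By (1),
$$w'=qw+\theta\beta uS\,U_i+O(\tau),$$
$$R=U_i+(1+S)H_i+w,\qquad a_i'=(1-\beta uS)U_i+H_i+\beta uw+O(\tau).\tag{11}$$
In particular
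$$w_{n+k_0}=q^{k_0}w_n+\theta\beta uS\sum_{k=1}^{k_0}q^{k-1}U_{i_{n+k_0-k}}+O(\tau).\tag{12}$$
In both cases $\psi/\tau\to\infty$ as $c\to\infty$. We claim that at step $n+k_0$ each of $|R|$ and $|a_i'-s_i|$, computed from (11) and (12), exceeds $2\psi$ with probability at least $1-3\eta$.

In case (i), Chebyshev's inequality and Lemma 8 give $Q(U,\delta_0\Lambda/2)\le2\eta$. The claim follows from the term $k=1$ of (12), after conditioning on the other indices.

In case (ii), suppose first that $Q(U,\delta_0\Lambda/2)\ge1-\eta$. Outside a fraction $2\eta$ of the indices, $U_i$ is then within $\delta_0\Lambda/2$ of a constant and $|s_i|\le\delta_0\Lambda/4$. The claim follows from (11) and $Q(H,\delta_0\Lambda)\le\eta$.

Otherwise we use the Kolmogorov–Rogozin inequality [13]. It states that if each of $k_0$ independent variables gives mass at most $1-\eta$ to every interval of a given length, then their sum gives mass at most $C_{\rm abs}/\sqrt{k_0\eta}$ to every such interval. Choose $k_0$ to make this at most $\eta$. The coefficients in (12) are at least a constant times $S^{k_0}$, so the claim follows again.

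Since $\psi$ is bounded below independently of $N$, the negligible errors exceed $\psi$ at only $o(N)$ steps. For large $c$, $|R|\ge\psi$ implies $p\ge1-\eta$. Hence $\bar v\ge(1-4\eta)uS$ in integrated form. For $S\le S_\infty$, (10) gives
$$\frac{dS}{dt}\ge\Big(\frac{3+\alpha}{2(1+\alpha)}-1\Big)S\ge\frac{1-\alpha}4\,S .$$
Among the last $\lfloor\delta_0N\rfloor$ steps, at least $3\delta_0N/4$ leave $|a_i'-s_i|\ge\psi_0$. At most $\delta_0^2N+o(N)$ of them are overwritten before $t$. This gives the bound on $E$. ∎

## V. Collapse and rebound of the variance

We now prove Theorem 1. In the first three stages we also stop if $Y$ exceeds $L$, and we then show that this is unlikely.

**a) Collapse.** Let $t_1$ be the first time at which $\sigma\le L^5/\kappa$. Consider times up to $\min(t_1,L/r)$, with $r$ from Lemma 6. As long as $\sigma$ has never exceeded twice an earlier value, (10) and Lemma 6 give
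$$S\lambda\le\frac{4(1+t)}{\alpha\kappa}\le\frac{CL}\kappa,\qquad S\Lambda\le\frac{CL^2}\kappa,\qquad m\le\frac{CL^3}\kappa .$$
The second part of Lemma 6 then yields
$$\sigma(t)\le\sigma(t')e^{-r(t-t')}+CL^{9/2}/\kappa .\tag{13}$$
The right side is below $\frac32\sigma(t')$, so the assumption persists. Since $\sigma(0)\le1$, (13) also gives $t_1\le L/r$. At $t_1$ we have $V\le S\le L^{10}/\kappa^2$, and $E\ge\rho/2$ by Lemma 8(i). This is part (b). Moreover $\lambda(t_1)\ge\kappa/L^{10}$ and $\lambda\sigma(t_1)<L$.

**b) Accumulation.** Let $t_2$ be the first time after $t_1$ at which $\lambda\sigma\ge L$. Before $t_2$ we have $1/(\alpha\kappa S)\ge\lambda^2/(\kappa L^2)$. Inserting this in (10) gives $\lambda\le\kappa L^2$ and $d(1/\lambda)/dt\le-1/(\kappa L^2)$. Hence
$$t_2-t_1\le L^{12},\qquad(\kappa L)^{-2}\le S\le L^{22}/\kappa^2\quad\text{on }[t_1,t_2].$$

**c) Rebound.** Let $t_3$ be the first time after $t_2$ at which $S\ge\kappa^{-3/2}$. The bounds above give $m(t_2)\ll\delta_0$. As long as $m\le\delta_0$ and $\lambda\sigma\ge L/2$, the vector $x$ is admissible and $\Lambda\ge\lambda\sqrt{\rho/2}$. So case (i) of Lemma 9 applies and $dS/dt\ge rS$. Then $\lambda\sigma$ increases, and
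$$t_3-t_2\le CL,\qquad\lambda\le\lambda(t_2)+\frac C{\kappa S(t_2)}\le C\kappa L^2,\qquad m\le CL^{15}\kappa^{-1/2}.$$
Both assumptions therefore persist up to $t_3$.

Throughout these three stages $\varphi\le Ce^{-rt}+CL^3\kappa^{-1/2}$. In the first stage this uses (13) and $\tau\le C\sqrt\sigma$. Hence $\int(\varphi+\varphi^2)\,dt\le C$. By (7), $Y(0)^2\le L$ except with probability $C/L+o(1)$. On that event, Lemma 7 bounds the expectation of $Y^2$ at the stopping time by $CL$. So $Y$ exceeds $L$ by time $t_3$ with probability at most $C/L+o(1)$.

**d) Blow-up.** Condition on the past at $t_3$, and write $x_3=x(t_3)$ and $\Lambda_3=\Lambda(t_3)$. We have
$$\kappa/L^{11}\le\Lambda_3\le C\kappa L^3 .$$
Let $\hat S$ be the running maximum of $S$ since $t_3$, and let $C_1$ be a large constant. Let $t_*$ be the first time at which one of the following fails:
$$\|x-x_3\|\le\delta_0\|x_3\|,\tag{14}$$
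$$\frac{Y^2}{\hat S}\le L^2\Lambda_3^2\ \text{ for }t\le t_3+C_1L,\qquad\frac{Y^2}{\hat S}\le\kappa^{3/2}\Lambda_3^2\ \text{ afterwards}.\tag{15}$$

Before $t_*$, the vector $x$ is admissible and $\Lambda_3/2\le\Lambda\le2\Lambda_3$. By (15), case (i) of Lemma 9 holds until $S$ reaches $2\kappa^{-1/(2k_0)}$. Case (ii) holds whenever $S\ge\kappa^{-1/(2k_0)}$. Thus, unless $t_*$ comes first, $S$ grows exponentially and reaches $S_\infty$ at a time $t_4\le t_3+C_1L$. It then stays above $S_\infty/2$. In particular $\hat S\le CS$ before $t_*$.

In this range $\varphi\le CS\Lambda_3$. Since $\hat S$ is nondecreasing, Lemma 7 shows that $Y^2/\hat S$ has drift at most $-rY^2+C\Lambda_3^2$ per unit time. Its value at $t_3$ is at most $L^2\kappa^{3/2}\le\Lambda_3^2$. Therefore
$$\mathbb E\Big[\frac{Y^2}{\hat S}(t\wedge t_*)+r\int_{t_3}^{t\wedge t_*}Y^2\Big]\le C\Lambda_3^2\,(1+t-t_3).\tag{16}$$
By Markov's inequality, (15) is the first to fail, before time $\kappa$, with probability at most $C/L$.

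For (14), the definition of $x$ gives
$$\frac{\|x-x_3\|}{\sqrt N}\le\frac{C(1+Y)}{\kappa S}+CL\sqrt\kappa+C\int_{t_3}^t\frac{\bar v\,(1+Y)}{\kappa S^2}.$$
Up to $t_4$ we use $\bar v\le CSL$ and (15). The right side is then at most $CL^2(\sqrt\kappa+L\Lambda_3\kappa^{-1/4})$, which is much smaller than $\Lambda_3$. After $t_4$ the additional contribution is at most
$$C\Lambda_3\kappa^{-1/4}+\frac C\kappa\int_{t_4}^t(1+Y).$$
By (16) and Cauchy–Schwarz, the last term has expectation at most $C\delta\Lambda_3$ at time $t_*\wedge\delta\kappa$. We conclude that
$$\mathbb P(t_*\le\delta\kappa)\le C\delta+C/L+o(1).$$
Choose $\delta$ small and then $c_0$ large, and assume $t_*>\delta\kappa$.

**e) The error.** We have $t_4+1\le L^{13}$. After $t_4$, Lemma 9 applies with $\psi\ge r\Lambda_3$. So $E\ge r\Lambda_3^2\ge\kappa^2/L^{23}$ on $[L^{13},\delta\kappa]$. Also $E\le2+2Y^2$, so (16) and Markov's inequality bound the time average of $E$ by $\kappa^2L^7$, except with probability $C/L$. This is part (c).

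For part (a), let $t'$ precede $t$ by $\lfloor\delta_0N\rfloor$ steps, or let $t'=0$ if there are fewer steps. If $m(t')\le\delta_0$, then $E(t)\ge\rho/2$ by Lemma 8(i). Otherwise $t'>t_3$, and we claim that $S(t')\Lambda_3\ge r$. This is clear if $t'\ge t_4$. If $t'<t_4$, Lemma 6 and the exponential growth of $S$ give
$$\delta_0<m(t')\le\frac{\delta_0}2+C\Lambda_3\int_{t_3}^{t'}S\le\frac{\delta_0}2+C\Lambda_3S(t').$$
Since $\hat S\le CS$, it follows that $\psi\ge r$ throughout $[t',t]$. Lemma 9 then gives $E(t)\ge b$.

Part (d) follows from the last bound of Lemma 4 and $\sum_js_j=O_{\mathbb P}(\sqrt N)$. ∎

## VI. Conclusions

At vanishing noise, random sequential updates do not make r-BP insensitive to the mean of the matrix. When the mean of an entry is a large constant multiple of its standard deviation, they still keep $D$ near zero. The algorithm then leaves the Nishimori line in the direction $V-E$, and its error becomes far larger than that of the zero estimate. A damping factor chosen independently of $c$ does not prevent this.

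Several questions remain open. We have not computed the smallest $c$ at which the blow-up occurs, and we prove no convergence result below it. Theorem 1 says nothing about times beyond $\delta\kappa$. The proof also uses independent draws of the indices, so it does not cover the permutation sweeps of [6].

## References

[1] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[2] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] F. Caltagirone, F. Krzakala, and L. Zdeborová, "On convergence of approximate message passing," in *Proc. IEEE ISIT*, 2014, arXiv:1401.6384.

[4] S. Rangan, "Estimation with random linear mixing, belief propagation and compressed sensing," arXiv:1001.2228.

[5] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices," *J. Stat. Mech.*, P08009, 2012.

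[6] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Sparse estimation with the swept approximated message-passing algorithm," arXiv:1406.4311.

[7] J. Vila, P. Schniter, S. Rangan, F. Krzakala, and L. Zdeborová, "Adaptive damping and mean removal for the generalized approximate message passing algorithm," arXiv:1412.2005.

[8] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," arXiv:1402.3210.

[9] B. Çakmak and M. Opper, "Exact solution to the random sequential dynamics of a message passing algorithm," arXiv:2101.01571.

[10] B. Çakmak, Y. M. Lu, and M. Opper, "Analysis of random sequential message passing algorithms for approximate inference," arXiv:2202.08198.

[11] C.-P. Lee and S. J. Wright, "Random permutations fix a worst case for cyclic coordinate descent," arXiv:1607.08320.

[12] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, "On the limit of the largest eigenvalue of the large dimensional sample covariance matrix," *Probab. Theory Related Fields*, vol. 78, 1988.

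[13] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.
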